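\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bQ}{\widehat{\mathcal Q}}
\newcommand{\base}{\mathfrak B}
\newcommand{\cE}{\mathcal E}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ex}{\mathsf E}
\newcommand{\WMEM}{\mathrm{WMEM}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\conv}{conv}
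\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\Gram}{Gram}

\title{\bfseries Under ETH, membership in the cone of states over time\\
needs time exponential in $\min(d_A,d_B^4)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Membership in the cone $\bQ$ generated by quantum states over time is
NP-hard, by a reduction from separability~\cite{Hoo26a}. We determine how
the difficulty depends on the input and output dimensions $d_A,d_B$. Let
$N=d_Ad_B$ and consider weak membership at accuracy $N^{-\ell}$, for a fixed,
sufficiently large $\ell$. We construct a stable exposed face that encodes
$\Omega(\min(d_A,d_B^4))$ Boolean variables. Under the Exponential Time
Hypothesis (ETH), weak membership therefore needs time
$2^{\Omega(\min(d_A,d_B^4))}$ whenever $d_B$ grows as a fixed power of $d_A$.
The exponent is optimal up to a factor $\log N$. It reaches $N^{4/5}$,
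whereas separability can be tested in time $2^{O(\sqrt N\log N)}$. When one
dimension is a sufficiently large constant, the optimal running time under
ETH is $N^{\Theta(\min(\ell d_A,\,d_A^2,\,d_B^4))}$. Both lower bounds also
hold, with no complexity assumption, for the size of semidefinite
approximations of the trace-one base of $\bQ$ at the same accuracy.
\end{abstract}

\section{Introduction}

\subsection{States over time and the role of the two dimensions}

A classical joint distribution factors into an initial distribution and a
stochastic map in either time order, so the set of two-time distributions is
symmetric in the two times. Its quantum counterpart lacks this symmetry. The
\emph{state over time} (stote) of a state $\rho$ on $A$ and a channel
$\cE\colon A\to B$ is the Hermitian operator \cite{FP22}
\[
Q_{\rho,\cE}=\tfrac12\{\rho\otimes\one,\,J_\cE\},
\qquad
J_\cE=\sum_{ij}\ketbra ij\otimes\cE(\ketbra ji).
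\]
We write $\base$ for the convex hull of all stotes and $\bQ$ for the cone over
$\base$. The dual cone $\bQ^*$ consists of the nonnegative costs in the
transport theory of Hoogsteder-Riera, Calsamiglia and Winter \cite{HCW26}.

Hoogsteder-Riera \cite{Hoo26a} showed that weak membership in $\bQ$ is
NP-hard by realizing the separable cone of $\CC^d\otimes\CC^r$ as an exposed
face, with $d_A=d$ and $d_B=dr$. That paper asks how small the output can be
in hard instances, and whether semidefinite approximations of $\bQ$ admit
quantitative lower bounds \cite[Section~5, problems (1) and (4)]{Hoo26a}. The
sequel \cite{Hoo26b} gives inner and outer semidefinite hierarchies with
explicit convergence rates. At inverse-polynomial accuracy, its inner
approximations have size $N^{O(d_A)}$, where $N=d_Ad_B$.

There is a limit to what the separable face can show. At inverse-polynomial
accuracy, a net on the smaller factor decides separability in time
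$(dr)^{O(\min(d,r))}$, and $\min(d,r)$ is at most both $d_B^{1/2}$ and
$N^{1/3}$. We prove that other faces of $\bQ$ are much harder. Under ETH, and
up to a logarithmic factor, these two exponents can be raised to $d_B^4$ and
$N^{4/5}$, and no further.

\subsection{Main results and proof outline}

Let $\WMEM_\ell$ be weak membership in $\base$ at Hilbert--Schmidt accuracy
$N^{-\ell}$, and put
\[
\kappa=\min\{d_A,\ d_B^4\},
\qquad
\mu=\min\{\ell d_A,\ d_A^2,\ d_B^4\}.
\]
In this summary $\ell$ is any fixed integer above an absolute constant.
\begin{itemize}
\item \emph{Lower bounds on time} (Theorem~\ref{thm:time}). Assume ETH. If
$d_B$ grows as a fixed power of $d_A$, then $\WMEM_\ell$ needs time
$2^{\Omega(\kappa)}$. If one dimension is a sufficiently large constant, it
needs time $N^{\Omega(\mu)}$.
\item \emph{Tightness} (Theorem~\ref{thm:upper}). In all dimensions,
$\WMEM_\ell$ can be solved in time $N^{O(\mu)}$. Hence the second exponent is
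optimal up to an absolute constant, and the first up to a factor $O(\log N)$.
\item \emph{Lower bounds on semidefinite size} (Theorem~\ref{thm:sdp}). In the
same regimes and without ETH, every spectrahedral shadow within distance
$N^{-\ell}$ of $\base$ has size $2^{\Omega(\kappa)}$, respectively
$N^{\Omega(\mu)}$. For example, $(d_A,d_B)=(b^4,b)$ requires size
$2^{\Omega(b^4)}$, while size $2^{O(b\log b)}$ suffices once input and output
are exchanged.
\end{itemize}

All the lower bounds come from one family of faces. Call a $0/1$ vector $\chi$
indexed by $\{1,\dots,k\}\times\{0,\dots,q-1\}$ a \emph{choice vector} if it
has exactly one $1$ in each of its $k$ blocks, and let
\[
P_{k,q}=\conv\{\chi\chi^T:\ \chi\text{ a choice vector}\}.
\]
For $q=2$ this is an affine copy of the cut polytope on $k+1$ vertices.
Theorem~\ref{thm:face} constructs exposed faces of $\base$ that project onto
$P_{k,q}$, together with a stability bound. For $q=2$ it allows $k$ of order
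$\kappa$. When one dimension is a sufficiently large constant, it allows $k$
of order $\mu$ and $q$ of order $N$.

\paragraph{Main ideas of the proof.}
A quadratic transport cost can force the pure input and the mixed output to
have equal second moments for two prescribed lists of operators
(Lemma~\ref{lem:moments}). An output of dimension $d_B$ supports about $d_B^2$
operators that are orthogonal in the maximally mixed state. Every \emph{pair}
of them imposes one quadratic equation on the input vector, and we can choose
about $d_B^4$ of these equations independently (Proposition~\ref{prop:embed}).
This is the origin of the fourth power. In the other direction, an input of
dimension $d_A$ imposes about $d_A^2$ linear equations on the output state.
The input also supplies about $d_A$ nonconvex parameters, and at accuracy
$N^{-\ell}$ each of them enforces about $\ell$ discrete choices
(Lemma~\ref{lem:choice}).

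\paragraph{Earlier ideas that we use.}
The plan of exposing a face and then proving a stability bound is that of
\cite{Hoo26a}. Our witnesses have the form of the quadratic costs of
\cite{DT21}, as does the witness of \cite{Hoo26a}, and their values are
mean-square errors in the sense of Ozawa \cite{Oza03}. Forcing integrality
with one concave square and geometric weights goes back to Matsui
\cite{Mat96}; our telescoping version was suggested by the sawtooth expansion
of $x^2$ \cite{Yar17}. Grouping variables into blocks is standard in lower
bounds under ETH \cite{PW10}. The upper bounds are included to show tightness.
They are short applications of the inner hierarchy of \cite{Hoo26b} and of
algorithms for few quadratic equations \cite{Bar93,GP05}, which Kamminga and
Rudolph \cite{KR24} applied to pure-state marginal problems. The semidefinite
bounds transfer results on polytopes by Lee, Raghavendra and Steurer
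\cite{LRS15} and by Pelleriti and Pokutta \cite{PP26}; the latter preprint
builds on Kothari and Lin \cite{KL26}. For separable states, a transfer from
\cite{LRS15} through the same shifted knapsack polynomial appears in
\cite{GHR26}.

\subsection{Definitions, notation, and a basic identity}

We use $A,B$ also for the Hilbert spaces and assume $d_A,d_B\ge2$. Inner
products are linear in the second argument, $P_\psi=\ketbra\psi\psi$, and
$\Pi_H$ is the projector onto a subspace $H$. Distances between matrices are
Hilbert--Schmidt distances. A complex number is rational if its real and
imaginary parts are. Constants in $O(\cdot)$ are absolute unless some
parameters have been declared fixed.

Let $V\colon A\to B\otimes E$ be a Stinespring isometry of $\cE$, and let
$\psi$ be a unit vector. We write $Q_{\psi,V}$ for the stote of
$(P_\psi,\cE)$. Its marginals are $P_\psi$ and the output state
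$\sigma=\cE(P_\psi)$. By linearity in the input state, $\base$ is the convex
hull of these pure-input stotes. Operators on $B$ act on $B\otimes E$ by
tensoring with the identity.

We have
$(P_\psi\otimes\one)J_\cE=\sum_j\ketbra\psi j\otimes\cE(\ketbra j\psi)$, and
the trace of this operator against $X\otimes Y$ is $\ip{V\psi}{YVX\psi}$.
Hence every Hermitian operator $K=\sum_aX_a\otimes Y_a$ satisfies
\begin{equation}\label{eq:pairing}
\Tr[KQ_{\psi,V}]=\re\sum_a\ip{V\psi}{Y_aVX_a\psi}.
\end{equation}
The individual $X_a$ and $Y_a$ need not be Hermitian.

\section{Quadratic witnesses and weak computational problems}\label{sec:weak}

Fix orthogonal decompositions $A=A_0\oplus A_1$ and $B=B_0\oplus B_1$. For
$\alpha$ in a finite set, let $M_\alpha\colon A_0\to A_1$ and
$Z_\alpha\colon B_0\to B_1$ be linear maps, extended by zero to $A$ and $B$.
Define
\begin{equation}\label{eq:witness}
W=\Pi_{A_1}\otimes\one+\one\otimes\Pi_{B_1}
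+\sum_\alpha\{D_\alpha,D_\alpha^\dagger\},
\qquad
D_\alpha=M_\alpha\otimes\one-\one\otimes Z_\alpha .
\end{equation}

\begin{lemma}[matching of second moments]\label{lem:moments}
The operator $W$ lies in $\bQ^*$. Let $\Theta$ bound the operator norms of all
$M_\alpha$ and $Z_\alpha$.
\begin{itemize}
\item[(i)] If $Q_{\psi,V}$ has output state $\sigma$ and
$\eta=\Tr[WQ_{\psi,V}]$, then $\Tr[\sigma\Pi_{B_1}]\le\eta$ and
\[
\bigl|\ip{M_\alpha\psi}{M_\beta\psi}-\Tr[\sigma Z_\alpha^\dagger Z_\beta]\bigr|
\le2\Theta\sqrt\eta\qquad\text{for all }\alpha,\beta .
\]
\item[(ii)] Suppose a unit vector $\psi\in A_0$ and a state $\sigma$ on $B_0$
satisfy $\ip{M_\alpha\psi}{M_\beta\psi}=\Tr[\sigma Z_\alpha^\dagger Z_\beta]$
for all $\alpha,\beta$. Then some $Q_{\psi,V}$ has output state $\sigma$ and
$\Tr[WQ_{\psi,V}]=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Expanding \eqref{eq:witness} and applying \eqref{eq:pairing} gives
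\begin{equation}\label{eq:sos}
\eta=\|\Pi_{A_1}\psi\|^2+\Tr[\sigma\Pi_{B_1}]
+\sum_\alpha\Bigl(\|VM_\alpha\psi-Z_\alpha V\psi\|^2
+\|VM_\alpha^\dagger\psi-Z_\alpha^\dagger V\psi\|^2\Bigr).
\end{equation}
Thus $W\in\bQ^*$.

(i) The two numbers being compared are $\ip{VM_\alpha\psi}{VM_\beta\psi}$ and
$\ip{Z_\alpha V\psi}{Z_\beta V\psi}$. All four vectors have norm at most
$\Theta$, and corresponding vectors differ by at most $\sqrt\eta$.

(ii) Take $\dim E=N$ and a purification $\phi\in B_0\otimes E$ of $\sigma$.
Since $\psi\perp M_\alpha\psi$ and $\phi\perp Z_\alpha\phi$, the families
$(\psi,(M_\alpha\psi)_\alpha)$ and $(\phi,(Z_\alpha\phi)_\alpha)$ have the
same Gram matrix. The isometry between their spans extends to an isometry
$V\colon A\to B\otimes E$. Also $M_\alpha^\dagger\psi=0$ and
$Z_\alpha^\dagger\phi=0$, so every term of \eqref{eq:sos} vanishes.
\end{proof}

\paragraph{Weak problems.}
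A weak membership test at accuracy $\varepsilon$ receives a Hermitian $X$ of
trace one. It must output a true statement from the following two:
$\dist(X,\base)\le\varepsilon$; or the $\varepsilon$-ball about $X$ in the
trace-one hyperplane is not contained in $\base$. In $\WMEM_\ell$ we take
$\varepsilon=N^{-\ell}$. We also require the real and imaginary parts of the
entries of $X$ to be multiples of $N^{-\ell-3}$ in $[-N,N]$, so that running
times are functions of the dimensions and $\ell$ alone. An arbitrary query at
accuracy $2N^{-\ell}$ or coarser reduces to this form: reject it if an entry
exceeds $d_A$ in modulus, and otherwise round it while keeping its trace.

By \cite[Proposition~2.4]{Hoo26a}, which uses the Gurvits--Barnum ball
\cite{GB02}, $\base$ contains the trace-one ball of radius $1/N$ about
$\one/N$, and $\hs Y\le d_A$ for all $Y\in\base$. The general reductions for
convex bodies therefore apply. For this purpose we use matrix entries, with
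one diagonal entry omitted, as rational coordinates; this distorts distances
by a factor $N^{O(1)}$.

\begin{proposition}[known oracle reductions]\label{prop:oracle}
The following deterministic reductions exist. Neither changes $d_A$ or $d_B$.
\begin{itemize}
\item[(i)] For rational Hermitian $K$ with $\hs K\le1$ and $0<\delta<1$, the
number $\min_{Y\in\base}\Tr[KY]$ can be computed within $\delta$ using weak
membership tests at accuracy $(\delta/N)^{O(1)}$. The time is polynomial in
$N/\delta$ and the length of $K$ \cite[Ch.~2]{Liu07}; see also \cite{Gha10}.
\item[(ii)] Weak membership at accuracy $\varepsilon$ reduces to approximating
such minima, in time polynomial in $N$, $\log(1/\varepsilon)$ and the length
of the query \cite[Ch.~4]{GLS88}.
\end{itemize}
\end{proposition}

\section{Facial embedding and stability}

We first show that systems of quadratic equations can be imposed on faces of
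$\base$ (Proposition~\ref{prop:embed}). We then give a small system whose
solutions are the choice vectors (Lemma~\ref{lem:choice}) and combine the two
(Theorem~\ref{thm:face}).

A \emph{quadratic system} has as unknowns a vector
$x=(x_0,\dots,x_{u-1})\in\CC^u$ and a positive semidefinite $v\times v$ matrix
$\tau$. Its equations are
\begin{equation}\label{eq:system}
|x_0|^2=1,\qquad \Tr\tau=1,\qquad
\ip{L_ex}{R_ex}=\Tr[\tau G_e]\quad(e=1,\dots,m).
\end{equation}
Here $m\ge1$, the $G_e$ are rational $v\times v$ matrices, and $L_e,R_e$ are
rational $r_e\times u$ matrices. We allow $r_e=0$, in which case the left side
is zero. The \emph{width} of the system is $w=u+\sum_er_e$. A
\emph{$\theta$-solution} is a pair $(x,\tau)$ with $\tau\succeq0$ that
satisfies each equation up to an additive error $\theta$.

\begin{proposition}[quadratic systems as faces]\label{prop:embed}
Let the integer $\Lambda\ge1$ bound the operator norms of all $L_e,R_e,G_e$,
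and put $n=\lceil\sqrt m\,\rceil$. Assume $d_A\ge w+4n+2$ and one of the
following:
\begin{itemize}
\item[(a)] $v=1$, every $G_e$ is zero, and $d_B\ge4\lceil m^{1/4}\rceil$;
\item[(b)] $d_B\ge(m+2n+2)v$.
\end{itemize}
Then one can compute in polynomial time a rational $W\in\bQ^*$ with
$\hs W\le(N\Lambda)^{O(1)}$, and associate a pair $(x,\tau)$ with each
$(\psi,V)$, so that:
\begin{itemize}
\item[(i)] every solution with $\|x\|\le\Lambda$ is associated with some
$(\psi,V)$ for which $\Tr[WQ_{\psi,V}]=0$;
\item[(ii)] the pair associated with any $(\psi,V)$ is a $\theta$-solution for
$\theta=3(N\Lambda)^3\sqrt{\Tr[WQ_{\psi,V}]}$.
\end{itemize}
The vector $x$ consists of the first $u$ coordinates of $t\psi$, where
$t=Nn\Lambda^2$. In case (b), $\tau$ is the leading $v\times v$ block of the
output state.
\end{proposition}

\begin{proof}
Let $I,I'$ be disjoint sets of size $n$. Identify the $m$ equations with
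distinct edges of the complete bipartite graph on $I\cup I'$. We apply
Lemma~\ref{lem:moments} with index set $I\cup I'\cup\{*\}$. Put
$\lambda=n\Lambda^2$.

\emph{Input operators.} Let $A_0=\CC^u\oplus\CC^{I\cup I'}\oplus\CC$, and write
$t\,\Pi_{A_0}\psi=(x,z,z')$. The assumption on $d_A$ lets $A_1$ contain
$\CC\oplus\CC^{I\cup I'}\oplus\bigoplus_e\CC^{r_e}$. Let $M_*\psi$ be $x_0$,
placed in the first summand. For $\alpha\in I$ and $\beta\in I'$ let
\[
M_\alpha\psi=z_\alpha\ket\alpha\oplus\bigoplus_{e\ni\alpha}L_ex,
\qquad
M_\beta\psi=z_\beta\ket\beta\oplus\bigoplus_{e\ni\beta}R_ex .
\]
Then $\ip{M_\alpha\psi}{M_\beta\psi}=\ip{L_ex}{R_ex}$ if $e=\alpha\beta$ is an
equation. For every other pair of distinct indices the two vectors are
orthogonal.

\emph{Output operators in case (a).} Put $b=\lceil m^{1/4}\rceil$, so that
$b^2\ge n$. Let $B_0=\CC^b$ and $B_1\supseteq\CC^b\otimes\CC^3$. Take
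$Z_*=\sum_s\ketbra{s,0}{s}$. Assign to the elements of $I$ distinct operators
of the form $b\lambda\ketbra{s',1}{s}$, and to the elements of $I'$ distinct
operators of the form $b\lambda\ketbra{s',2}{s}$. For an output state $\sigma$,
set $\tau=\Tr[\sigma\Pi_{B_0}]$.

\emph{Output operators in case (b).} Let $B_0=\CC^v$ and
$B_1\supseteq\CC^v\otimes\CC^{1+2n+m}$. Label a basis of the second factor by
$*$, the vertices and the equations. Take $Z_*=\one\otimes\ket*$ and
\[
Z_\alpha=\lambda\one\otimes\ket\alpha+\sum_{e\ni\alpha}\one\otimes\ket e,
\qquad
Z_\beta=\lambda\one\otimes\ket\beta+\sum_{e\ni\beta}G_e\otimes\ket e .
\]
For an output state $\sigma$, set $\tau=\Pi_{B_0}\sigma\Pi_{B_0}$.

In both cases all input and output operators have norm at most
$\Theta=(N\Lambda)^3$. Define $W$ by \eqref{eq:witness}.

\emph{Proof of (ii).} We have $\Tr[\sigma Z_*^\dagger Z_*]=\Tr\tau$, and
$\Tr[\sigma Z_\alpha^\dagger Z_\beta]=\Tr[\tau G_e]$ for each equation
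$e=\alpha\beta$. Lemma~\ref{lem:moments}(i) bounds the errors in these
equations and in $|x_0|^2=\Tr\tau$ by $2\Theta\sqrt\eta$. It also gives
$0\le1-\Tr\tau\le\min(1,\eta)\le\sqrt\eta$.

\emph{Proof of (i).} Given a solution, take $\sigma=\Pi_{B_0}/b$ in case (a)
and $\sigma=\tau$ in case (b). The Gram entries required by
Lemma~\ref{lem:moments}(ii) then agree at $(*,*)$ and at all pairs of distinct
indices, whatever $z$ is. In case (a) this uses that distinct matrix units are
orthogonal in the maximally mixed state. For a vertex $\alpha\in I\cup I'$ we
have $\lambda^2\le\Tr[\sigma Z_\alpha^\dagger Z_\alpha]\le N\lambda^2$, while
the edges contribute at most $n\Lambda^4\le\lambda^2$ to
$\|M_\alpha\psi\|^2$. So we can choose $z_\alpha$ to make the diagonal entries
agree. Finally
$\|x\|^2+\|z\|^2\le\Lambda^2+2nN\lambda^2\le N^2\lambda^2=t^2$, so we can
choose $z'$ to make $\psi=(x,z,z')/t$ a unit vector.
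Lemma~\ref{lem:moments}(ii) applies.
\end{proof}

We next describe the choice vectors by $O(k)$ equations, of which only
$\lceil k/g\rceil$ are nonlinear. Fix $q\ge2$ and $1\le g\le k$. Divide
$\{1,\dots,k\}$ into $\lceil k/g\rceil$ \emph{runs}, each of at most $g$
consecutive indices. The unknown is a positive semidefinite matrix $X$ indexed
by triples $(j,i,\beta)$ with $1\le j\le k$, $0\le i<q$ and
$\beta\in\{0,1,\bullet\}$. Let $p_{ji\beta}$ be its diagonal entries and
$X^\bullet$ its principal submatrix on $\beta=\bullet$. Define the linear
functionals
\[
\Ex_j[F]=\sum_i\sum_{\beta\in\{0,1\}}p_{ji\beta}\,F(i,\beta),
\qquad
\Ex_j^\bullet[F]=\sum_ip_{ji\bullet}\,F(i).
\]
Put $\nu=3i+\beta$, $T=3q$ and $y_j=\Ex_j[\nu]/T$. Let $y_j^+=y_{j+1}$ if $j$
and $j+1$ lie in the same run, and $y_j^+=0$ otherwise. For a run $\gamma$
with first index $j_0$, put
\[
y_\gamma=y_{j_0},
\qquad
f_\gamma=\sum_{j\in\gamma}T^{-2(j-j_0+1)}\,\Ex_j[\nu^2-\beta^2].
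\]
The equations, for all $j$ and $\gamma$, are
\begin{gather}
\Ex_j[1]=1,\qquad \Ex_j[\beta]=y_j^+,\label{eq:E1}\\
\Ex_j^\bullet[F]=\Ex_j[F]\quad\text{for }F=1,\ i,\ i^2,\label{eq:E2}\\
\text{the entries of }X^\bullet\text{ sum to }k^2,\label{eq:E3}\\
f_\gamma=y_\gamma^2.\label{eq:E4}
\end{gather}

\begin{lemma}[equations for choice vectors]\label{lem:choice}
\leavevmode
\begin{itemize}
\item[(i)] For each choice vector $\chi$ there is a real vector $\xi$ with
$\|\xi\|^2=2k$ such that $X=\xi\xi^T$ satisfies \eqref{eq:E1}--\eqref{eq:E4},
$X^\bullet=\chi\chi^T$, and $0\le y_\gamma\le1$ for all $\gamma$.
\item[(ii)] If $X\succeq0$ satisfies \eqref{eq:E1}--\eqref{eq:E4} up to errors
$\theta\le1/4$, then some choice vector $\chi$ satisfies
$\hs{\re X^\bullet-\chi\chi^T}\le(kq)^{O(g)}\sqrt\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts use the telescoping identity
\begin{equation}\label{eq:telescope}
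\sum_{j\in\gamma}T^{-2(j-j_0+1)}\bigl(T^2y_j^2-(y_j^+)^2\bigr)=y_\gamma^2 .
\end{equation}

(i) Let $\chi$ select $i_j$ in block $j$. Working backwards through each run,
set $p_{ji_j1}=y_j^+$ and $p_{ji_j0}=1-y_j^+$. This gives
$y_j=(3i_j+y_j^+)/T\in[0,1]$, so the recursion can continue. Set
$p_{ji_j\bullet}=1$ and all other weights to zero, and let $\xi$ be the
entrywise square root of $p$. Equations \eqref{eq:E1}--\eqref{eq:E3} hold.
Since $i$ is constant in each block,
$\Ex_j[\nu^2-\beta^2]=9i_j^2+6i_jy_j^+=T^2y_j^2-(y_j^+)^2$, and
\eqref{eq:telescope} gives \eqref{eq:E4}.

(ii) Write $a\lesssim a'$ for $a\le(kq)^{O(g)}a'$. The total weights
$\Ex_j[1]$ and $\Ex_j^\bullet[1]$ lie in $[1/2,3/2]$.

\emph{Step 1: small variances.} Define
\begin{align*}
\Delta_j&=\Ex_j[1]\,\Ex_j[\nu^2-\beta^2]-\Ex_j[\nu]^2+\Ex_j[\beta]^2\\
&=\tfrac12\sum_{i,i'}\ \sum_{\beta,\beta'\in\{0,1\}}p_{ji\beta}\,p_{ji'\beta'}
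\bigl((\nu-\nu')^2-(\beta-\beta')^2\bigr).
\end{align*}
The last bracket equals $9(i-i')^2+6(i-i')(\beta-\beta')$, which is at least
$3(i-i')^2$ because $i-i'$ is an integer. Hence
\begin{equation}\label{eq:variance}
\Delta_j\ge3\bigl(\Ex_j[1]\,\Ex_j[i^2]-\Ex_j[i]^2\bigr)\ge0 .
\end{equation}
By \eqref{eq:E1},
$\Delta_j=\Ex_j[\nu^2-\beta^2]-T^2y_j^2+(y_j^+)^2+O(q^2\theta)$. Together with
\eqref{eq:telescope} and \eqref{eq:E4}, this gives
$\sum_{j\in\gamma}T^{-2(j-j_0+1)}\Delta_j=O(\theta)$. All terms are
nonnegative and all coefficients are at least $T^{-2g}$, so
$\Delta_j\lesssim\theta$.

\emph{Step 2: one heavy entry per block.} By \eqref{eq:E2} and
\eqref{eq:variance},
\[
\Ex_j^\bullet[1]\Bigl(\Ex_j^\bullet[1]-\max_ip_{ji\bullet}\Bigr)
\le\sum_{i\ne i'}p_{ji\bullet}\,p_{ji'\bullet}
\le2\bigl(\Ex_j^\bullet[1]\,\Ex_j^\bullet[i^2]-\Ex_j^\bullet[i]^2\bigr)
\lesssim\theta .
\]
Let $i_j$ attain the maximum, and let $\chi$ select these indices. Then
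$|p_{ji_j\bullet}-1|\lesssim\theta$, and $p_{ji\bullet}\lesssim\theta$ for
$i\ne i_j$.

\emph{Step 3: off-diagonal entries.} Write $\re X^\bullet$ as the Gram matrix
of real vectors $a_{ji}$, and put $a_j=a_{ji_j}$. The remaining vectors have
norm $\lesssim\sqrt\theta$. Thus \eqref{eq:E3} gives
$k^2-\|\sum_ja_j\|^2\lesssim\sqrt\theta$, and
\[
\sum_{j<j'}\|a_j-a_{j'}\|^2=k\sum_j\|a_j\|^2-\Bigl\|\sum_ja_j\Bigr\|^2
\lesssim\sqrt\theta .
\]
It follows that $|\ip{a_j}{a_{j'}}-1|\lesssim\sqrt\theta$ for all $j,j'$. All
other entries of $\re X^\bullet$ have modulus $\lesssim\sqrt\theta$.
\end{proof}

\begin{theorem}[stable projection onto $P_{k,q}$]\label{thm:face}
There is an absolute integer $C\ge2$ with the following property. Let $q\ge2$
and $1\le g\le k$, and assume one of the following:
\begin{itemize}
\item[(a)] $g=1$, $\ d_A\ge Ckq$ and $d_B\ge Ck^{1/4}$;
\item[(b)] $d_A\ge C(\sqrt k+k/g)$ and $d_B\ge Ck^2q$.
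\end{itemize}
Then one can compute in time $N^{O(1)}$ a rational $W\in\bQ^*$ and a rational
real-linear map $\pi$, both of norm at most $N^C$, such that
$\pi(\base\cap W^\perp)=P_{k,q}$ and
\begin{equation}\label{eq:stability}
\dist\bigl(\pi(Y),P_{k,q}\bigr)\le N^{Cg}\,\Tr[WY]^{1/4}
\qquad\text{for every }Y\in\base .
\end{equation}
\end{theorem}

\begin{proof}
Introduce a variable $x_\gamma$ for each run, and replace \eqref{eq:E4} by
\begin{equation}\label{eq:link}
\overline{x_0}\,x_\gamma=y_\gamma,\qquad |x_\gamma|^2=f_\gamma .
\end{equation}
With \eqref{eq:E1}--\eqref{eq:E3}, this makes $m\le7k+1$ equations. We bring
them into the form \eqref{eq:system} in two ways.

\emph{Case (a): $X$ is stored in the input.} Take
$x=(x_0,(x_\gamma)_\gamma,\xi)$ and $X=\xi\xi^\dagger$. Multiply the constants
in \eqref{eq:E1} and \eqref{eq:E3} by $|x_0|^2$, and move all terms to the
left. Equation \eqref{eq:E3} becomes
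$|\sum_{j,i}\xi_{ji\bullet}|^2-k^2|x_0|^2=0$ and has $r_e=2$. Every other
equation involves at most $3q+1$ monomials $\overline{x_a}\,x_{a'}$, so it has
$r_e\le3q+1$. The width is $O(kq)$, and Proposition~\ref{prop:embed}(a)
applies.

\emph{Case (b): $X$ is stored in the output.} Take
$x=(x_0,(x_\gamma)_\gamma)$, $v=3kq$ and $X=2k\tau$. Multiply the constants in
\eqref{eq:E1} and \eqref{eq:E3} by $\Tr\tau$. Then
\eqref{eq:E1}--\eqref{eq:E3} have $r_e=0$, and the equations \eqref{eq:link}
have $r_e=1$. The width is $1+3\lceil k/g\rceil$, and
Proposition~\ref{prop:embed}(b) applies.

In both cases $kq\le N$ and we may take $\Lambda=N^{O(1)}$. The matrix $X$
associated with $Q_{\psi,V}$ is a fixed multiple, by $t^2$ or $2k$, of a fixed
principal submatrix of one of its marginals. Hence
$\re X^\bullet=\pi(Q_{\psi,V})$ for a rational real-linear map $\pi$ of norm
$N^{O(1)}$.

\emph{Every vertex is attained.} Lemma~\ref{lem:choice}(i), with $x_0=1$ and
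$x_\gamma=y_\gamma$, gives a solution of norm at most $\sqrt{3k+1}$ for each
$\chi$. We may assume that this is at most $\Lambda$. By
Proposition~\ref{prop:embed}(i), $\chi\chi^T\in\pi(\base\cap W^\perp)$.

\emph{Stability.} First let $Y=Q_{\psi,V}$ and $\eta=\Tr[WY]$. Suppose that
$\eta\le N^{-C'}$ for a sufficiently large absolute constant $C'$. By
Proposition~\ref{prop:embed}(ii), equations \eqref{eq:E1}--\eqref{eq:E3} and
\eqref{eq:link} hold up to $N^{O(1)}\sqrt\eta$. In particular the real numbers
$y_\gamma$ and $f_\gamma$ are $O(1)$. The identity
$|x_0|^2|x_\gamma|^2=|\overline{x_0}\,x_\gamma|^2$ then gives \eqref{eq:E4}
up to $N^{O(1)}\sqrt\eta$, and Lemma~\ref{lem:choice}(ii) yields
\eqref{eq:stability}. If $\eta>N^{-C'}$, then \eqref{eq:stability} holds for
large $C$ because its left side is $N^{O(1)}$.

The left side of \eqref{eq:stability} is convex in $Y$ and the right side is
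concave, so the bound extends to $\base$. It gives
$\pi(\base\cap W^\perp)\subseteq P_{k,q}$, which completes the proof.
\end{proof}

\section{Complexity and semidefinite approximation}

ETH states that for some $\delta>0$, no deterministic algorithm decides
3-SAT on $n$ variables in time $O(2^{\delta n})$. Our source problem has $n$
Boolean variables and at most $n$ equations, each requiring three literals to
sum to $1$. A clause $a\vee b\vee c$ holds exactly when
\[
(1-a)+s_1+s_2=b+s_2+s_3=(1-c)+s_3+s_4=1
\]
is solvable in four new Boolean variables (cf.\ \cite{Sch78}). By the
sparsification lemma \cite{IPZ01}, ETH therefore gives a $\delta_0>0$ such
that the source problem cannot be solved in time $O(2^{\delta_0n})$.

\begin{theorem}[lower bounds on time]\label{thm:time}
Assume ETH. There are constants $c>0$, $d_0$ and $\ell_0$ such that the
following hold for every fixed integer $\ell\ge\ell_0$.
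\begin{itemize}
\item[(i)] For each rational $a>0$, no deterministic algorithm solves
$\WMEM_\ell$ on the family $d_B=\lceil d_A^{\,a}\rceil$ in time
$O(2^{c\kappa})$.
\item[(ii)] For each fixed $d_B\ge d_0$, none solves it in time
$O(N^{c\,d_B^4})$.
\item[(iii)] For each fixed $d_A\ge d_0$, none solves it in time
$O(N^{c\,d_A\min(\ell,d_A)})$.
\end{itemize}
In (ii) and (iii), the exponent equals $c\mu$ once the other dimension is
large.
\end{theorem}

\begin{proof}
\emph{The reduction.} Divide the variables of a source instance into $k$
blocks of at most $\lceil n/k\rceil$ variables, and put
$q=2^{\lceil n/k\rceil}$. A choice vector $\chi$ specifies an assignment, and
every assignment arises. Each variable, and the constant $1$, is a linear form
in $\chi$ with $0/1$ coefficients. Hence the sum of the squared residuals of
the equations is $\ip F{\chi\chi^T}$ for an integer matrix $F$ with entries
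$O(n)$. Its minimum $\omega$ over $P_{k,q}$ is $0$ if the instance is solvable
and at least $1$ otherwise.

Suppose the dimensions satisfy Theorem~\ref{thm:face} for $(k,q,g)$. Then
$n\le kq\le N$. Choose an integer $H=N^{O(g)}$ with $H\ge N^{Cg}\hs F$, and put
\[
K=\pi^*(F)+64H^4\,W .
\]
For $Y\in\base$ let $s=H\Tr[WY]^{1/4}$. By \eqref{eq:stability},
$\Tr[KY]\ge\omega-s+64s^4\ge\omega-\frac14$. Some point of
$\base\cap W^\perp$ has $\Tr[KY]=\omega$. So computing
$\min_{Y\in\base}\Tr[KY]$ within $1/4$ decides the instance.

Since $\hs K=N^{O(g)}$, Proposition~\ref{prop:oracle}(i) does this with
$N^{O(g)}$ steps and calls to $\WMEM_\ell$, provided $\ell\ge\ell_0g$ for a
suitable absolute integer $\ell_0$. It remains to choose the parameters.

(i) Take $k=n$, $q=2$ and $g=1$. Choose the least $d_A$ for which
$(d_A,\lceil d_A^{\,a}\rceil)$ satisfies Theorem~\ref{thm:face}(a). The
preceding pair has $\kappa\le C^4n$, and the ratio of consecutive values of
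$\kappa$ tends to $1$. So $\kappa\le2C^4n$ for large $n$, and $N$ is
polynomial in $n$. An algorithm as in (i) would solve the source problem in
time $2^{2cC^4n}$ times a polynomial. This is impossible if $2cC^4<\delta_0$.

(ii) Take
\begin{equation}\label{eq:par-output}
g=1,\qquad k=\lfloor(d_B/C)^4\rfloor,
\end{equation}
and $d_A=Ckq$. Then Theorem~\ref{thm:face}(a) applies.

(iii) Take
\begin{equation}\label{eq:par-input}
g=\min\{\lfloor\ell/\ell_0\rfloor,\ d_A\},\qquad
k=g\,\lfloor d_A/(4C^2)\rfloor,
\end{equation}
and $d_B=Ck^2q$. Then $\sqrt k\le d_A/(2C)$ and $k/g\le d_A/(2C)$, so
Theorem~\ref{thm:face}(b) applies.

In both (ii) and (iii), for large $d_0$ we have $g/k=O(1/d_0)$ and
$k\ge c_1\mu$, with absolute constants and $c_1>0$. Moreover $N$ is at most
$2^{n/k}$ times a factor independent of $n$. An algorithm with running time
$O(N^{c\mu})$ would thus solve the source problem in time $O(2^{\delta n})$
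with $\delta=O(1/d_0)+c/c_1$. For large $d_0$ and small $c$, this is less than
$\delta_0$.
\end{proof}

\begin{theorem}[matching upper bound]\label{thm:upper}
For all $d_A,d_B\ge2$ and $\ell\ge1$, $\WMEM_\ell$ can be solved
deterministically in time $N^{O(\mu)}\ell^{O(1)}$.
\end{theorem}

\begin{proof}
We give one algorithm for each term of $\mu$. The first two use the theorem of
Grigoriev and Pasechnik \cite[Theorem~1.2]{GP05}: solvability of $m$ rational
quadratic equations in $n\ge2$ real unknowns can be decided in time $n^{O(m)}$
times a polynomial in the input length. By binary search and
Proposition~\ref{prop:oracle}(ii), it suffices to express the statement
\[
\Tr[KQ_{\psi,V}]=h+s^2\quad\text{for some $\psi$, $V$ and real $s$}
\]
by few quadratic equations in $N^{O(1)}$ unknowns, for given rational $K$ and
$h$.

\emph{Exponent $d_A^2$.} We may take $\dim E=N$. Write
$K=\sum_{ij}\ketbra ij\otimes K^{ij}$. By \eqref{eq:pairing}, the statement is
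equivalent to solvability of
\[
V^\dagger V=\one,\quad
H=\sum_{ij}V^\dagger K^{ij}V\ketbra ij,\quad
\|\psi\|^2=1,\quad \varphi=H\psi,\quad
\re\ip\psi\varphi=h+s^2
\]
in the unknowns $V,H,\psi,\varphi,s$. These are $O(d_A^2)$ real quadratic
equations.

\emph{Exponent $d_B^4$.} Let $U_a$ range over the $d_B^2$ matrix units on $B$,
and write $K=\sum_aK_a\otimes U_a^\dagger$. By \eqref{eq:pairing},
\[
\Tr[KQ_{\psi,V}]=\re\sum_a\ip{v_a}{K_a\psi},
\qquad v_a=V^\dagger U_aV\psi .
\]
Here $\psi$ is the sum of the $v_a$ over the diagonal matrix units. We claim
that a family $(v_a)$ for which this sum $\psi$ is a unit vector arises in
this way if and only if
\begin{equation}\label{eq:gram}
\Gram(v_a)\preceq\Gram(U_a\phi)
\quad\text{for some unit vector }\phi\in B\otimes\CC^{d_B}.
\end{equation}
For necessity, let $\phi$ purify the output state and use that $V^\dagger$ is
a contraction. Conversely, \eqref{eq:gram} gives a contraction
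$\Phi\colon B\otimes\CC^{d_B}\to A$ with $\Phi U_a\phi=v_a$. Then
$\Phi\phi=\psi$, and $\Phi^\dagger\psi=\phi$ because both vectors have norm
one. The map
\[
Vx=\Phi^\dagger x\ \oplus\ \ket0\otimes(\one-\Phi\Phi^\dagger)^{1/2}x
\]
is an isometry into $B\otimes(\CC^{d_B}\oplus A)$ with $V\psi=\phi$ and
$V^\dagger U_aV\psi=v_a$. This proves the claim.

Write \eqref{eq:gram} as $\Gram(v_a)+S^\dagger S=\Gram(U_a\phi)$, with an
unknown square matrix $S$. With the two normalizations and the objective, we
obtain $d_B^4+3$ real quadratic equations in $(v_a),\phi,S,s$.

\emph{Exponent $\ell d_A$.} We discretize the input as in \cite{Hoo26b}. Let
$\mathcal N$ be the set of projectors onto nonzero vectors of $A$ whose
coordinates have integer real and imaginary parts of modulus at most
$N^{\ell+4}$. It has $N^{O(\ell d_A)}$ elements, and every $P_\psi$ is within
$\sqrt{d_A}\,N^{-\ell-4}$ of one of them in operator norm. Let
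$\base'\subseteq\base$ be the convex hull of the stotes with inputs in
$\mathcal N$. Since $\hs{J_\cE}\le d_A$, every point of $\base$ is within
$\varepsilon/4$ of $\base'$, where $\varepsilon=N^{-\ell}$. Now
\[
\dist(X,\base')=\max_{\hs K\le1}\Bigl(\Tr[KX]-\max_{Y\in\base'}\Tr[KY]\Bigr).
\]
The bracket is concave in $K$. It can be evaluated to any precision by solving
one semidefinite program over channels for each element of $\mathcal N$. The
ellipsoid method \cite[Ch.~4]{GLS88} therefore estimates the distance within
$\varepsilon/4$ in time $N^{O(\ell d_A)}$. If the estimate is at most
$\varepsilon/2$, then $\dist(X,\base)\le\varepsilon$. Otherwise
$X\notin\base$.
\end{proof}

\begin{remark}[scope]
The lower bounds use Turing reductions. They also apply to exact membership,
since an exact test is a weak test. The upper bounds concern weak membership
only. For weak membership, the two theorems answer problem (1) of
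\cite{Hoo26a}. A constant $d_B$ gives a polynomial-time problem. Under ETH,
$d_B=\lceil d_A^{1/4}\rceil$ already forces time $2^{\Omega(d_A)}$, whereas
every smaller power of $d_A$ allows time $2^{o(d_A)}$.
\end{remark}

We turn to bounds that need no complexity assumption. A \emph{spectrahedral
shadow of size $s$} is an affine image of an affine slice of the cone of real
positive semidefinite $s\times s$ matrices. Let $\xc_\ell(d_A,d_B)$ be the
least size of a shadow within Hausdorff distance $N^{-\ell}$ of $\base$. This
covers both inner and outer approximations. The set $\base'$ above is
described by one Choi matrix for each element of $\mathcal N$, so, as in
\cite{Hoo26b},
\begin{equation}\label{eq:xc-upper}
\xc_\ell(d_A,d_B)\le N^{O(\ell d_A)}.
\end{equation}
We use three known results. The \emph{psd rank} of a matrix is the least $r$
for which its entries can be written as $\Tr[S_aS'_b]$ with real positive
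semidefinite $r\times r$ matrices.
\begin{itemize}
\item[(F1)] If affine functions $f_a$ are nonnegative on a shadow of size $s$
that contains the points $X_b$, then $(f_a(X_b))_{ab}$ has psd rank at most
$s+1$ (\cite{GPT13}; see \cite[Theorem~2.4]{PP26}).
\item[(F2)] Let $k\ge3$ be odd and $f(z)=(\sum_{j=1}^kz_j-k/2)^2-1/8$. For
$q\ge2k$, the matrix $(f(x_S))$ indexed by $x\in\{0,1\}^q$ and $k$-element
sets $S$ of coordinates has psd rank at least $c_k(q/\log q)^{(k-1)/4}$, where
$c_k>0$. This is \cite[Theorem~1.8]{LRS15}, because $f$ has sum-of-squares
degree at least $k+1$ on $\{0,1\}^k$ by Grigoriev's knapsack bound
\cite{Gri01}.
\item[(F3)] There is $c_2>0$ such that for each large $k$ some graph on $k$
vertices has the following property \cite[Main Theorem~4, factor $2$]{PP26}.
Suppose a spectrahedron contains a point for each stable set. Suppose also
that for each $0/1$ weighting of the vertices, some affine function takes the
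correct weights at these points and is at most twice the optimum on the
spectrahedron. Then the spectrahedron has size at least $2^{c_2k}$.
\end{itemize}

\begin{theorem}[lower bounds on semidefinite size]\label{thm:sdp}
There are absolute constants $c>0$, $d_0$ and $\ell_0$ such that the following
hold for every integer $\ell\ge\ell_0$.
\begin{itemize}
\item[(i)] If $\kappa\ge d_0$, then $\xc_\ell(d_A,d_B)\ge2^{c\kappa}$.
\item[(ii)] If one dimension is fixed and at least $d_0$, then
$\xc_\ell(d_A,d_B)\ge N^{c\mu}$ for all sufficiently large values of the other.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Passing to the polytope.} Let $\mathcal S$ be a shadow of size $s$
within distance $\varepsilon=N^{-\ell}$ of $\base$. Since $\base$ contains an
$(N^2-1)$-dimensional ball of radius $1/N>\varepsilon$, the dimension of
$\mathcal S$ is at least $N^2-1$. Hence $s\ge N$. The Minkowski sum
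$\mathcal S^+$ of $\mathcal S$ and the ball of radius $2\varepsilon$ is a
shadow of size at most $s+N^2+1\le2s^2$. It contains $\base$ and lies within
$3\varepsilon$ of it.

Suppose Theorem~\ref{thm:face} applies to $(k,q,g)$. Then
$\mathcal R=\pi(\mathcal S^+\cap W^\perp)$ is a shadow of size at most $2s^2$
that contains $P_{k,q}$. Each point of $\mathcal S^+\cap W^\perp$ is within
$3\varepsilon$ of some $Y\in\base$, and this $Y$ has
$\Tr[WY]\le3\varepsilon N^C$. By \eqref{eq:stability}, every point of
$\mathcal R$ is within
\[
3\varepsilon N^C+N^{Cg}(3\varepsilon N^C)^{1/4}\le N^{-4}
\]
of $P_{k,q}$, provided $\ell\ge\ell_0g$ and $\ell_0$ is large enough.

(i) Theorem~\ref{thm:face}(a) applies with $q=2$, $g=1$ and
$k=\lfloor\kappa/C^4\rfloor$. Take the graph of (F3), and identify choice
vectors with sets of vertices. Write $X_{jj'}$ for the entry indexed by
$(j,1),(j',1)$. For a nonzero $0/1$ weighting $w$, use the function
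\[
\sum_jw_jX_{jj}-\sum_{jj'\text{ an edge}}X_{jj'} .
\]
It gives every stable set its weight. On $P_{k,q}$ it is at most the optimum,
because deleting one end of each induced edge leaves a stable set. On
$\mathcal R$ it exceeds the optimum by at most $kN^{-4}\le1$, so it is at most
twice the optimum. For $w=0$ use the zero function. Applying (F3) to the
spectrahedron that projects onto $\mathcal R$ gives $2s^2\ge2^{c_2k}$.

(ii) Choose $g$ and $k$ by \eqref{eq:par-output} or \eqref{eq:par-input}, and
decrease $k$ by one if it is even. For large $d_0$ we still have $k\ge g$,
$k\ge11$ and $k=\Omega(\mu)$. Take the largest $q$ allowed by
Theorem~\ref{thm:face}. Then $q/N$ is bounded below as the other dimension
grows. For $x\in\{0,1\}^q$ define $a_{ji}=x_i-1/2$ and
\[
f_x(X)=\ip{aa^T}{X}-\tfrac18 .
\]
For a choice vector $\chi$, the number $a^T\chi$ is a sum of an odd number of
terms $\pm1/2$. So $f_x\ge1/8$ on $P_{k,q}$. Since $\hs{aa^T}=kq/4\le N$, we
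have $f_x\ge0$ on $\mathcal R$. If $\chi$ selects the $j$th element of $S$ in
block $j$, then $f_x(\chi\chi^T)=f(x_S)$. By (F1) and (F2),
$2s^2+1\ge c_k(q/\log q)^{(k-1)/4}$. Hence $s\ge N^{k/10}$ for large $N$.
\end{proof}

\begin{corollary}[total dimension and time reversal]
Fix a sufficiently large integer $\ell$.
\begin{itemize}
\item[(i)] $\WMEM_\ell$ can be solved in time $2^{O(N^{4/5}\log N)}$. Under
ETH it cannot be solved in time $2^{o(N^{4/5})}$.
\item[(ii)] As $b\to\infty$, we have
$2^{\Omega(b^4)}\le\xc_\ell(b^4,b)\le2^{O(b^4\log b)}$, whereas
$\xc_\ell(b,b^4)\le2^{O(b\log b)}$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\mu\le\ell\kappa$ and $\kappa\le d_A^{4/5}(d_B^4)^{1/5}=N^{4/5}$.
Along $d_B=\lceil d_A^{1/4}\rceil$, the ratio $\kappa/N^{4/5}$ tends to $1$.
So (i) follows from Theorems~\ref{thm:upper} and~\ref{thm:time}(i). Part (ii)
follows from Theorem~\ref{thm:sdp}(i) and \eqref{eq:xc-upper}.
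\end{proof}

\section{Open problems}

(1)~\emph{The logarithmic factor.} When $d_A=d_B=d$ and $\ell$ is a large
constant, the bounds on time are $2^{\Omega(d)}$ under ETH and
$2^{O(d\log d)}$. Which of the two is correct?

(2)~\emph{Semidefinite size for small outputs.} The upper bound
\eqref{eq:xc-upper} matches Theorem~\ref{thm:sdp}(ii), up to a constant in the
exponent, when $d_A$ is the fixed dimension and $\ell\le d_A$. For fixed
$\ell$ it matches Theorem~\ref{thm:sdp}(i), up to a logarithm in the exponent,
when $d_A\le d_B^4$. We have no matching semidefinite construction when $d_B$
is much smaller, because the algorithm of \cite{GP05} does not produce a lift.
Is $\xc_\ell(d_A,2)$ polynomial in $d_A$ for each fixed $\ell$?

(3)~\emph{Exact membership.} Theorem~\ref{thm:upper} allows exponentially
small error in polynomial time when either dimension is fixed. Can exact
membership also be decided in polynomial time in that case?

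\section*{LLM use disclaimer}
This manuscript was derived and written by a language model. Its proofs have
not been checked by computer.

\end{document}
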